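# Rollover Data Plans in a Duopoly: A Short Equilibrium Proof, Thresholds for the Uniform Market, and a Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Gao and Huang study two mobile network operators (MNOs) that choose between a traditional and a rollover data mechanism and then compete in prices. Their main theorem describes the equilibrium mechanisms through two quality-of-service (QoS) thresholds and two cost thresholds, for valuations with increasing failure rate (IFR). We give a short proof of the underlying classification: when the MNOs coexist, the signs of two profit differences determine all pure equilibria. It holds for every continuous IFR density for which pure price equilibria exist, and it needs no best-response functions. For uniform valuations we then prove the complete threshold statement. We cannot extend that statement to all IFR densities, because it is false with the thresholds as they define them. It fails for every continuous log-concave density that vanishes at the highest valuation.

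## 1 Introduction

### 1.1 Background and Motivation

A rollover plan lets a subscriber carry unused data into the next month, which raises the value of the service. A monopolist therefore gains from offering it [2]. In a duopoly, an MNO may keep the traditional plan in order to stay different from its rival.

The main result of Wang, Gao and Huang [1, Theorem 4] describes this choice when both MNOs are viable. It distinguishes a large, a small and a negligible QoS advantage, and divides the cost plane by thresholds in each case.

The derivation in [1] passes through two four-part best-response functions and five pricing regimes. It then defines the cost thresholds by indifference equations [1, Appendix F]. It does not show that the profit differences change sign only once. Nor does it check that the low-QoS MNO wants to keep rollover when its rival gives it up. This leaves two questions.

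**Question 1.** *Can the equilibrium mechanisms be classified without solving the pricing game?*

**Question 2.** *When is the description by thresholds correct?*

### 1.2 Solutions and Contributions

Our main tool is undercutting. The MNO with the better service can take all of its rival's subscribers by matching the rival's price per unit of quality. The results are as follows.

- *A Short Classification (Theorem 1).* Suppose that the density is continuous and IFR, pure price equilibria exist, and the MNOs coexist. Then each MNO's gain from rollover against a rollover rival determines the equilibria. The proof consists of two comparison lemmas.
- *All Thresholds in the Uniform Market (Theorem 2).* For uniform valuations we prove all three cases of [1, Theorem 4], with explicit QoS thresholds.
- *Failure in General (Theorem 3).* The threshold description fails for continuous log-concave densities that vanish at the highest valuation. We therefore do not prove [1, Theorem 4] in its stated generality.
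- *The Existence Hypothesis (Proposition 1).* Pure price equilibria exist for continuous log-concave densities, but not for all continuous IFR densities.

Section 2 discusses earlier work and Section 3 gives the model. Sections 4 to 6 treat the three stages in reverse order, and Section 7 concludes. The appendices contain the proofs, none of which uses a result of [1].

## 2 Related Literature

Rollover plans are studied for a monopoly in [2], and the timing of their adoption by competitors in [3]. The model and the threshold statement considered here come from [1]. So does the claim that the high-QoS MNO gains from rollover against a traditional rival. The argument there relies on both equilibrium threshold types rising. Our Lemma 1 uses the same idea when the rival's threshold does not fall, and supplies an argument when it does.

The pricing stage is a vertically differentiated duopoly in the tradition of Gabszewicz and Thisse [4] and Shaked and Sutton [5]. The uncovered uniform market is treated in [6], [7], and log-concave distributions in [8]. Our existence argument is that of Caplin and Nalebuff [9]. The uniform profit formulas, which we rederive, are those of the linear duopoly with asymmetric costs [10]. Comparing two optimal choices by exchanging them, as in Lemma 1, is a standard device of monotone comparative statics [11].

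| Literature | Rollover choice | Valuations | Threshold description |
|---|---|---|---|
| [4]–[8] | no | various | not considered |
| [1] | yes | IFR | stated |
| This paper | yes | continuous IFR | proved if uniform, false in general |

## 3 System Model

In Stage I, each MNO-$n$ chooses a mechanism $\kappa_n\in\{\mathtt T,\mathtt R\}$, traditional or rollover. In Stage II the MNOs set prices, and in Stage III users subscribe. All equilibria in this paper are pure.

### 3.1 Users' Payoffs

A unit mass of users has valuations $\theta\in[0,\theta_{\max}]$ with density $h$. Write $S(\theta)=\int_\theta^{\theta_{\max}}h$ and $m=S/h$. Put $S=h=0$ above $\theta_{\max}$.

**Assumption 1.** *The density is continuous on $[0,\theta_{\max}]$ and positive in the interior, and $m$ is nonincreasing (IFR).*

A subscriber's expected consumption is $V_{\kappa_n}$, where $0<V_{\mathtt T}<V_{\mathtt R}$. The QoS levels satisfy $\rho_1\ge\rho_2>0$. Set
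$$q_n=\rho_nV_{\kappa_n},\qquad \lambda=V_{\mathtt T}/V_{\mathtt R},\qquad r=\rho_2/\rho_1 .$$
The expected payment to MNO-$n$ does not depend on $\theta$, and we write it as $q_n\sigma_n$. A subscriber's payoff is then $q_n(\theta-\sigma_n)$. We call $\sigma_n$ the *threshold* of MNO-$n$.

### 3.2 MNOs' Profits

MNO-$n$ pays $c_n$ per unit of data. We assume $\psi_n=c_n/\rho_n\in(0,\theta_{\max})$. It earns $q_n(\sigma_n-\psi_n)$ from each subscriber. Alone in the market, it would earn $q_ng_n(\sigma_n)$, where
$$g_n(x)=(x-\psi_n)S(x).$$

## 4 User Subscription in Stage III

Each user takes the better offer, provided its payoff is nonnegative. Call the MNO with the larger $q_n$ the stronger MNO $H$, and the other the weaker MNO $L$. Let $\sigma$ be the threshold of $H$ and $s$ that of $L$. Put $\xi=q_L/q_H$ and $\Delta=1/\xi-1$.

Suppose $\xi<1$. Comparing the two linear payoffs shows that $H$ serves the types above
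$$t=\sigma+(\sigma-s)^+/\Delta .$$
If $s<\sigma$, then $L$ serves the types in $[s,t]$, and $\sigma=\xi s+(1-\xi)t$. Otherwise $L$ serves nobody. Hence
$$W_H=q_H(\sigma-\psi_H)S(t),\qquad W_L=q_L(s-\psi_L)\,[S(s)-S(t)]^+ .\tag{1}$$

## 5 MNOs' Pricing Competition in Stage II

**Game 1 (Pricing).** *Given the mechanisms, each MNO-$n$ chooses $\sigma_n\in[\psi_n,\theta_{\max}]$ and receives the profit (1).*

For $\xi=1$ we use the usual Bertrand outcome. The MNO with the larger $\psi_n$ posts $\psi_n$ and earns nothing. Its rival serves the market at its most profitable threshold not exceeding that value. If $\psi_1=\psi_2$, both earn zero.

### 5.1 Existence

The Stage I payoffs, here and in [1], are defined only under the following condition.

**Assumption 2.** *Game 1 has an equilibrium for each pair of mechanisms with $\xi<1$.*

**Proposition 1.** *A continuous log-concave density with support $[0,\theta_{\max}]$ satisfies Assumptions 1 and 2. Assumption 1 alone does not imply Assumption 2.*

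Appendix E has the proof. The first statement covers the uniform density, truncated normal densities, and truncated gamma densities of shape at least one. Both assumptions are in force from now on.

### 5.2 Equilibrium Analysis

Four facts hold at any equilibrium with $\xi<1$.

- **(F1)** $W_n\le q_ng_n(\sigma_n)$, since all subscribers of MNO-$n$ lie above $\sigma_n$.
- **(F2)** $W_H\ge q_Hg_H(x)$ for every $x\le s$, since by posting $x$ the stronger MNO wins every type above $x$.
- **(F3)** $W_L>0$ if and only if $\sigma>\psi_L$, and then $\psi_L<s<\sigma$. Indeed, the profitable thresholds of $L$ are exactly those in $(\psi_L,\sigma)$.
- **(F4)** If $t<\theta_{\max}$, then $\sigma-\psi_H\ge(1-\xi)m(t)>0$, with equality on the left when $s<\sigma$. This is the first-order condition of $H$. The slope of $t$ in $\sigma$ is at most $1/(1-\xi)$, and equals it when $s<\sigma$.

Facts (F1) and (F2) also hold in the Bertrand outcome, with either MNO as $H$.

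**Lemma 1 (Quality Helps the Stronger MNO).** *The equilibrium profits of Game 1 are unique. With $q_L,\psi_H,\psi_L$ fixed, $W_H$ is nondecreasing in $q_H\ge q_L$, and strictly increasing once it is positive.*

The games under $(\mathtt T,\mathtt T)$ and $(\mathtt R,\mathtt R)$ differ only by a scale factor, so uniqueness gives
$$W_n(\mathtt T,\mathtt T)=\lambda W_n(\mathtt R,\mathtt R).\tag{2}$$

**Lemma 2 (Survival of the Weaker MNO).** *If $\xi<1$, then $W_L>0$ if and only if $\psi_L-\psi_H<(1-\xi)m(\psi_L)$.*

Both lemmas are proved in Appendix A.

## 6 MNOs' Data Mechanism Selection in Stage I

**Game 2 (Mechanism Selection).** *Each MNO-$n$ chooses $\kappa_n$ and receives its Stage II equilibrium profit $W_n(\kappa_1,\kappa_2)$.*

The gains from rollover against a rollover rival are
$$\delta_1=W_1(\mathtt R,\mathtt R)-W_1(\mathtt T,\mathtt R),\qquad \delta_2=W_2(\mathtt R,\mathtt R)-W_2(\mathtt R,\mathtt T).$$

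### 6.1 Coexistence

**Definition 1.** *The MNOs coexist if each has a mechanism that earns a positive profit against a rival using $\mathtt R$.*

Put $x_r=\psi_1-(1/r-1)(\theta_{\max}-\psi_1)$. In our notation, the coexistence case of [1] is given by
$$\psi_2-\psi_1\le(1-r\lambda)m(\psi_2),\qquad \psi_1-\psi_2\le(1-\lambda/r)m(\psi_1),\qquad \psi_2\ge x_r-m(x_r).\tag{3}$$

Definition 1 holds whenever the first two inequalities are strict. By Lemma 2, the first gives $W_2(\mathtt R,\mathtt T)>0$, and for $r>\lambda$ the second gives $W_1(\mathtt T,\mathtt R)>0$. For $r\le\lambda$ the second gives $\psi_1<\psi_2$, so $W_1(\mathtt R,\mathtt R)>0$ by (F2). We thus omit only boundary points of (3) at which an MNO earns zero with both mechanisms.

### 6.2 Equilibrium in a General Market

Lemma 1 controls MNO-1's reply to $\mathtt T$. The next lemma controls MNO-2's reply in the only case where it matters.

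**Lemma 3 (Exchange of Positions).** *If $W_1(\mathtt T,\mathtt R)>0$ and $\delta_1\le0$, then $r>\lambda$ and $W_2(\mathtt T,\mathtt R)>W_2(\mathtt T,\mathtt T)$.*

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let the MNOs coexist.*

1. *The pair $(\mathtt T,\mathtt T)$ is never an equilibrium of Game 2. Moreover:*
   - *$(\mathtt R,\mathtt R)$ is an equilibrium if and only if $\delta_1\ge0$ and $\delta_2\ge0$;*
   - *$(\mathtt R,\mathtt T)$ is an equilibrium if and only if $\delta_2\le0$;*
   - *$(\mathtt T,\mathtt R)$ is an equilibrium if and only if $\delta_1\le0$.*
2. *If $r\le\lambda$, then $\delta_1>0$, so MNO-1 uses rollover in every equilibrium.*
3. *Fix $\lambda$ and let $\psi_1=\psi_2=\psi$. For all $r$ close enough to $1$ we have $\delta_1,\delta_2<0$, so the equilibria are exactly $(\mathtt R,\mathtt T)$ and $(\mathtt T,\mathtt R)$. This is uniform for $\psi$ in a compact subset of $(0,\theta_{\max})$.*

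Appendix B proves the lemma and the theorem. Apart from ties, the four sign patterns of $(\delta_1,\delta_2)$ give exactly the four outcomes listed in [1, Theorem 4].

### 6.3 Equilibrium in the Uniform Market

**Theorem 2.** *Let $\theta$ be uniform and put $\hat\rho=\rho_1(2+\lambda)/3$. There are a cost-independent $\tilde\rho\in(\hat\rho,\rho_1)$ and thresholds $C_1^{\rm Roll}(\rho_1,\rho_2,c_2)$ and $C_2^{\rm Roll}(\rho_1,\rho_2,c_1)$ such that, under coexistence, the equilibria are as follows.*

1. ***Large advantage***, $\rho_2\le\hat\rho$:
   - $(\mathtt R,\mathtt T)$ *if* $c_2>C_2^{\rm Roll}$;
   - $(\mathtt R,\mathtt R)$ *if* $c_2\le C_2^{\rm Roll}$.
2. ***Small advantage***, $\hat\rho<\rho_2\le\tilde\rho$:
   - $(\mathtt R,\mathtt T)$ *if* $c_2>C_2^{\rm Roll}$;
   - $(\mathtt R,\mathtt R)$ *if* $c_1\le C_1^{\rm Roll}$ *and* $c_2\le C_2^{\rm Roll}$;
   - $(\mathtt T,\mathtt R)$ *if* $c_1>C_1^{\rm Roll}$.
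3. ***Negligible advantage***, $\tilde\rho<\rho_2\le\rho_1$:
   - $(\mathtt R,\mathtt T)$ *if* $c_1<C_1^{\rm Roll}$;
   - *both* $(\mathtt R,\mathtt T)$ *and* $(\mathtt T,\mathtt R)$ *if* $c_1\ge C_1^{\rm Roll}$ *and* $c_2\ge C_2^{\rm Roll}$;
   - $(\mathtt T,\mathtt R)$ *if* $c_2<C_2^{\rm Roll}$.

*There are no other equilibria unless some $c_n=C_n^{\rm Roll}$. In that case $\delta_n=0$, and Theorem 1 gives the tied ones.*

The proof is in Appendix C, where $\tilde\rho/\rho_1$ is the unique zero of the explicit function (9).

### 6.4 Failure of the Thresholds in General

**Theorem 3.** *Let $h$ be continuous and log-concave with support $[0,\theta_{\max}]$, and let $h(\theta_{\max})=0$. Fix $\lambda$. For every $r<1$ close enough to $1$ there are $\psi'<\psi$ such that:*

1. *at $(\psi_1,\psi_2)=(\psi',\psi')$ and $(\psi,\psi)$, the equilibria are exactly $(\mathtt R,\mathtt T)$ and $(\mathtt T,\mathtt R)$, with $\delta_1,\delta_2<0$;*
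2. *at $(\psi_1,\psi_2)=(\psi,\psi')$, the only equilibrium is $(\mathtt R,\mathtt R)$, with $\delta_1,\delta_2>0$.*

*All three points satisfy (3) strictly.*

Appendix D has the proof. One example is $h(\theta)=2(1-\theta)$ on $[0,1]$.

In the threshold description, item 1 requires $\rho_2>\tilde\rho$ and item 2 requires $\rho_2\le\tilde\rho$. The point in item 2 shares $c_1$ with one point in item 1 and $c_2$ with the other. So no $\tilde\rho$ that depends on at most one cost can work. The one defined in [1, Appendix F] involves only the cost $c_1$.

The cost threshold fails as well. At fixed $c_2$, a rise in MNO-1's cost moves its best reply to $\mathtt R$ from $\mathtt T$ *back* to $\mathtt R$. With rollover it keeps a few of the highest-valuation users, whom its rival does not find worth chasing.

One could instead let all four thresholds be chosen anew at each parameter point. Then [1, Theorem 4] only lists the possible outcomes, and Theorem 1 proves that list.

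## 7 Conclusions and Future Work

For continuous IFR densities with pure price equilibria, two comparison lemmas classify the mechanism equilibria of coexisting MNOs. The finer description by thresholds holds in the uniform market and fails for some log-concave densities. We leave open which other densities admit it.

## Appendix A: Pricing Competition

**Proof of Lemma 1.** Scale so that $q_L=1$ and $q_H=1+\Delta$. Take an equilibrium for $\Delta\ge0$. Take a second one, marked with bars, for a positive $\bar\Delta\ge\Delta$. Assuming $W_H>0$, we show that $\bar W_H\ge W_H$, strictly if $\bar\Delta>\Delta$.

If $\bar s\ge\min\{s,\sigma\}$, then $H$ can keep $\sigma$ without losing a subscriber. Thus $\bar W_H\ge(\bar q_H/q_H)W_H$. This covers $\sigma\le\psi_L$, and hence the Bertrand case.

Otherwise $\Delta>0$, and (F3) gives $\psi_L\le\bar s<s<\sigma<t<\theta_{\max}$. Let $M=q_H(\sigma-\psi_H)$ be the margin of $H$, so that $M=\Delta m(t)$ by (F4). If $\bar t\le t$, then (F4) gives
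$$\bar W_H\ge\bar\Delta\, m(\bar t)S(\bar t)\ge(\bar\Delta/\Delta)W_H .$$

It remains to exclude $d:=\bar t-t>0$. In that case $\bar s<\bar\sigma$. Put
$$\mu=S(t)-S(\bar t)>0,\qquad G(x)=(x-\psi_L)\big(S(x)-S(t)\big).$$
The first-order condition of $L$ is
$$G'(s)=(s-\psi_L)h(t)/\Delta=(s-\psi_L)S(t)/M>0 .$$
Also $G'(x)+S(t)=S(x)\big[1-(x-\psi_L)/m(x)\big]$. Both factors are nonincreasing and are positive at $s$. So $G$ is increasing and concave on $[\psi_L,s]$.

In the barred equilibrium, $L$ does not gain by raising its threshold. Either $\bar M=0$, or $H$ does not gain by lowering its threshold. Hence
$$G'(\bar s)+\mu\le(\bar s-\psi_L)h(\bar t)/\bar\Delta,\qquad \bar Mh(\bar t)\le\bar\Delta S(\bar t).$$
Both moves lower $\bar t$, so these inequalities are valid for $\bar t\ge\theta_{\max}$ too. They give
$$\bar MG'(s)\le(\bar s-\psi_L)S(\bar t)<(s-\psi_L)S(t)=MG'(s),$$
and so $\bar M<M$.

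Now let $L$ exchange the two boundary types. In the barred game, posting $y=\bar s+\bar\Delta d$ moves $\bar t$ to $t$. In the first game, posting $x=s-\Delta d$ moves $t$ to $\bar t$. We have
$$y=\psi_H+\bar M-\bar\Delta(t-\psi_H)<\psi_H+M-\Delta(t-\psi_H)=s,$$
so $x>y-\bar\Delta d=\bar s$. Thus both moves are feasible, and neither is profitable:
$$(\bar s-\psi_L)\mu\ \ge\ G(y)-G(\bar s)\ \ge\ G(s)-G(x)\ \ge\ (x-\psi_L)\mu .$$
The middle inequality holds because $G$ is increasing and concave, while $[\bar s,y]$ starts to the left of $[x,s]$ and is at least as long. This contradicts $x>\bar s$.

For uniqueness, take two equilibria of one game, with $\bar s\le s$. The comparison just proved applies in both directions, so they give the same $W_H$.

If $W_H>0$, then $\bar\sigma$ earns at least $W_H$ against $s$, so it is a best reply to $s$. Since $\log S$ is concave and nonincreasing and $t$ is convex in $\sigma$, the log-profit of $H$ is strictly concave where finite. Thus $\bar\sigma=\sigma$, and the optimal profits of $L$ agree.

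If $W_H=0$, then each of $s$ and $\bar s$ leaves $H$ a zero share whatever $H$ posts. The profit of $L$ from either is then independent of $H$'s choice. Each is optimal in one of the equilibria, so the two profits agree. ∎

**Proof of Lemma 2.** If $W_L=0$, then $t=\sigma\le\psi_L$ by (F3). By (F4),
$$\psi_L-\psi_H\ge(1-\xi)m(\sigma)\ge(1-\xi)m(\psi_L).$$
If $W_L>0$, then $\psi_L<s<\sigma<t$. When $W_H=0$, (F2) gives $\psi_H\ge s>\psi_L$. When $W_H>0$, (F4) gives $\psi_L-\psi_H<(1-\xi)m(t)\le(1-\xi)m(\psi_L)$. ∎

## Appendix B: The General Market

**Proof of Lemma 3.** If $r\le\lambda$, then MNO-1 is the stronger MNO under both $(\mathtt T,\mathtt R)$ and $(\mathtt R,\mathtt R)$, and Lemma 1 gives $\delta_1>0$. So $r>\lambda$, and MNO-2 is the stronger one under $(\mathtt T,\mathtt R)$.

Let $s$ be MNO-2's threshold under $(\mathtt R,\mathtt R)$, and $x$ be MNO-1's threshold under $(\mathtt T,\mathtt R)$. If $x\le s$, then (F2) and (F1) give
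$$W_1(\mathtt R,\mathtt R)\ge\rho_1V_{\mathtt R}\,g_1(x)\ge W_1(\mathtt T,\mathtt R)/\lambda,$$
contradicting $\delta_1\le0$. Hence $x>s\ge\psi_2$. Now (F2) gives $W_2(\mathtt T,\mathtt R)>0$. Together with (F1) and (2), it also gives
$$W_2(\mathtt T,\mathtt R)\ge\rho_2V_{\mathtt R}\,g_2(s)\ge W_2(\mathtt R,\mathtt R)=W_2(\mathtt T,\mathtt T)/\lambda .$$
These two inequalities prove the claim. ∎

**Proof of Theorem 1.** *Parts 1 and 2.* The condition for $(\mathtt R,\mathtt R)$ is the definition of equilibrium. Lemma 1 gives $W_1(\mathtt R,\mathtt T)\ge W_1(\mathtt T,\mathtt T)$, which settles $(\mathtt R,\mathtt T)$.

Suppose $\delta_1\le0$. Coexistence gives $W_1(\mathtt T,\mathtt R)>0$. By Lemma 3, $(\mathtt T,\mathtt R)$ is an equilibrium, $(\mathtt T,\mathtt T)$ is not, and $r>\lambda$.

Suppose $\delta_1>0$. Then MNO-1 deviates from $(\mathtt T,\mathtt R)$. By (2) we have $W_1(\mathtt T,\mathtt T)>0$, so by Lemma 1 it also deviates from $(\mathtt T,\mathtt T)$.

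*Part 3.* For $\xi<1$, both profits are positive by Lemma 2, (F3) and (F2). So $\psi<s<\sigma$ and
$$\sigma-\psi=(1-\xi)m(t)\le(1-\xi)m(\psi).$$
Hence both profits under $(\mathtt R,\mathtt R)$ tend to zero as $r\to1$. They vanish at $r=1$.

Since $\sigma=\xi s+(1-\xi)t$, we also have $m(t)\ge t-\psi$. With $\theta_0=(\psi+\theta_{\max})/2$, this gives $m(t)\ge b:=\min\{\theta_0-\psi,\,m(\theta_0)\}$. Put $\varepsilon=(1-\xi)b/2$, so that $\sigma\ge\psi+2\varepsilon$. By posting $\psi+\varepsilon$, the weaker MNO earns at least
$$q_L\,\varepsilon\,\big[S(\psi+\varepsilon)-S(\psi+2\varepsilon)\big].$$
Under $(\mathtt R,\mathtt T)$ and $(\mathtt T,\mathtt R)$ we have $\xi\to\lambda<1$. So $W_2(\mathtt R,\mathtt T)$ and $W_1(\mathtt T,\mathtt R)$ stay bounded away from zero. All bounds are continuous in $\psi$, which gives uniformity. ∎

## Appendix C: The Uniform Market

**Proof of Theorem 2.** Normalize $\theta_{\max}=1$ and $\rho_1V_{\mathtt R}=1$, and put $a_n=1-\psi_n$. We show that each $\delta_n$ changes sign at most once as $a_2/a_1$ increases, and then order the two crossings.

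*Step 1: profits.* The equilibrium profits are as follows.

| Range of $a_L/a_H$ | $W_H$ | $W_L$ |
|---|---|---|
| $[1/2,\ 1/(2-\xi)]$ | $q_Ha_L(a_H-a_L)$ | $0$ |
| $[1/(2-\xi),\ 2/\xi-1]$ | $q_H(1-\xi)D_H^2$ | $q_L(1-\xi)D_L^2$ |
| $[2/\xi-1,\ 2/\xi]$ | $0$ | $q_Ha_H(a_L-a_H/\xi)$ |

Here the market shares $D_H,D_L$ solve
$$a_H=(2-\xi)D_H+\xi D_L,\qquad a_L=D_H+(2-\xi)D_L.\tag{4}$$

Each profit is log-concave in the MNO's own threshold where it is positive. By Lemma 1 it therefore suffices to exhibit thresholds satisfying the one-sided first-order conditions.

- In the middle row, the conditions are $\sigma_n-\psi_n=(1-\xi)D_n$. Since $1-s=D_H+D_L$ and $1-\sigma=D_H+\xi D_L$, they are equivalent to (4).
- In the first row, take $\sigma=s=\psi_L$. The left and right derivatives of $W_H$ have the signs of $2a_L-a_H\ge0$ and $(2-\xi)a_L-a_H\le0$.
- In the last row, take $\sigma=\psi_H$ and $s=1-a_H/\xi$. The left and right derivatives of $W_L$ have the signs of $2a_H-\xi a_L\ge0$ and $(2-\xi)a_H-\xi a_L\le0$.

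In the outer rows the other MNO has a zero share even at cost. Beyond the table, it remains excluded when the survivor posts its monopoly threshold. For $\xi=1$ the outer rows give the Bertrand profits.

All profits are homogeneous of degree two in $(a_1,a_2)$, so we compute with $(a_1,a_2)=(1,z)$. Put
$$\gamma=r\lambda,\quad \eta=\lambda/r,\quad \hat r=\frac{2+\lambda}{3},\quad z_-=\frac1{2-r},\quad z_+=\frac2r-1 .$$
By the table, coexistence means
$$z\in I=\big(1/(2-\gamma),\ \max\{z_+,\,2-\eta\}\big).$$
Note that $z_+<2-\eta$ exactly when $r>\hat r$. Also $\sup I<2/\gamma-1$, because $\gamma<r$ and $3r<\lambda+2/\lambda$.

Define $Q_2$, and for $r>\lambda$ also $Q_1$ and $z_0$, by
$$Q_2(z)=\frac{\gamma\,((2-\gamma)z-1)^2}{(4-\gamma)^2(1-\gamma)},\qquad Q_1(z)=\frac{\lambda\,(2-\eta-z)^2}{(4-\eta)^2(1-\eta)},\qquad z_0=\frac{\eta}{2-\eta}.$$
Solving (4) gives $W_2(\mathtt R,\mathtt T)=Q_2$ on $I$, and $W_1(\mathtt T,\mathtt R)=Q_1$ on $[z_0,2-\eta]$.

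For $r<1$ and $z\in[z_-,z_+]$, let $D_1,D_2$ be the shares under $(\mathtt R,\mathtt R)$. They are affine in $z$, and $D_2/D_1$ increases from $0$ to $\infty$. Compare square roots of profits and substitute (4) with $\xi=r$. Wherever the formulas $Q_n$ apply, this gives
$$\operatorname{sgn}\delta_2=\operatorname{sgn}\big(P_2D_2-r(1-\lambda)D_1\big),\tag{5}$$
$$\operatorname{sgn}\delta_1=\operatorname{sgn}\big(P_1D_1-(3r-2-\lambda)D_2\big).\tag{6}$$
Here, with $u=1-r$ and $v=1-\eta$,
$$P_1=(3+v)\sqrt{uv/\lambda}-(u+v+uv),$$
$$P_2=(4-\gamma)\sqrt{u(1-\gamma)/\lambda}-(2-\gamma)(2-r)+r .$$

*Step 2: MNO-2.* For $z\le z_-$ we have $\delta_2=-Q_2<0$. On $[z_-,z_+]$, the sign (5) changes at most once, from negative to positive. For $z\ge z_+$ in $I$ we have $z<2\le2/r$, so
$$\delta_2=z-1/r-Q_2(z).$$
This quadratic is strictly concave, and it equals $1/\gamma-1/r>0$ at $2/\gamma-1>\sup I$. Once nonnegative, it is therefore positive on the rest of $I$. So there is $z_2$ with
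$$\operatorname{sgn}\delta_2=\operatorname{sgn}(z-z_2)\quad\text{on }I.\tag{7}$$

*Step 3: MNO-1.* For $r\le\lambda$, Theorem 1 gives $\delta_1>0$. Let $r>\lambda$ and put $z^*=\min\{z_+,2-\eta\}$. Split $I$ into four pieces, some possibly empty.

- (a) For $z\le z_0$ we have $\delta_1>0$. Indeed, the table and (F2) give $W_1(\mathtt T,\mathtt R)=rz(1-z/\eta)<z(1-z)\le W_1(\mathtt R,\mathtt R)$.
- (b) For $z_0\le z\le z_-$ we have $\delta_1=z(1-z)-Q_1(z)$. This quadratic is strictly concave. It is positive at $z_0$, since $Q_1(z_0)=rz_0(1-z_0/\eta)$.
- (c) For $\max\{z_0,z_-\}\le z\le z^*$, the sign is that of the affine function in (6). This piece is a single point when $r=1$.
- (d) For $z\ge z^*$, exactly one of $W_1(\mathtt R,\mathtt R)$ and $W_1(\mathtt T,\mathtt R)$ is positive.

Suppose $r>\hat r$. Then $\delta_1<0$ on (d), which includes the right end of (c). By (a)–(c), once $\delta_1\le0$ it is negative for all larger $z$. So there is $z_1$ with
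$$\operatorname{sgn}\delta_1=\operatorname{sgn}(z_1-z)\quad\text{on }I.\tag{8}$$

Suppose $\lambda<r\le\hat r$. We claim that $\delta_1>0$ on $I$. This holds on (a) and (d), and the affine function in (c) is nonnegative at its right end. It suffices to prove positivity at the left end of (c), since concavity then covers (b).

If $z_0\ge z_-$, this follows from (a). Otherwise we need $P_1>0$. The inequality $z_0<z_-$ is equivalent to $u<2v+uv$, so $u<3v$. The inequality $r\le\hat r$ is equivalent to $rv\le2u$, so $\lambda v\le2u$. Thus $\sqrt{\lambda u/v}$ and $\sqrt{\lambda v/u}$ are both at most $\sqrt3$, and the smaller is at most $1$. Moreover $\lambda uv=r(1-r)\,\eta(1-\eta)\le1/16$. Therefore
$$P_1\sqrt{\frac{\lambda}{uv}}=3+v-\sqrt{\frac{\lambda u}{v}}-\sqrt{\frac{\lambda v}{u}}-\sqrt{\lambda uv}>3-1-\sqrt3-\frac14>0 .$$

*Step 4: the order of the crossings.* Let $\hat r\le r<1$. Then $\lambda\le3r-2\le r^3$, so $\eta\le r^2$. In particular $v>u$ and $z_0<z_-$.

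For $r>\hat r$, we have $z_2\le z_1$ exactly when some $z\in I$ has $\delta_1,\delta_2\ge0$. Such a $z$ lies in $(z_-,z_+)$. By (5) and (6), it exists exactly when
$$\Phi(r):=\max\{P_1,0\}\,\max\{P_2,0\}-r(1-\lambda)(3r-2-\lambda)\ \ge\ 0.\tag{9}$$

Both $P_n$ decrease in $r$. For $P_1$, put $E=\sqrt{uv/\lambda}$, so that $P_1=(4-\eta)E-2\lambda E^2-(1-\lambda)$. We have $\lambda E\le1/4$ and
$$E'=-\frac{1-\eta/r}{2\lambda E}\le-\frac{u}{2\lambda E}.$$
Hence
$$P_1'=(4-\eta-4\lambda E)E'+\frac\eta rE\le-\frac{u}{\lambda E}+E=-\frac{u\eta}{\lambda E}<0 .$$
For $P_2$, put $F=\sqrt{u(1-\gamma)/\lambda}$. The arithmetic–geometric mean inequality gives
$$F'=-\frac{\lambda u+(1-\gamma)}{2\sqrt{\lambda u(1-\gamma)}}\le-1 .$$
Hence
$$P_2'=(4-\gamma)F'-\lambda F+\lambda(2-r)+3-\gamma\le\lambda(2-r)-1<0 .$$
So $\Phi$ is continuous and strictly decreasing on $[\hat r,1]$.

At $r=1$ we have $P_1=P_2=\lambda-1$, so $\Phi(1)<0$. At $r=\hat r$, Step 3 gives $P_1>0$. At that point $1-\gamma=u(3+\lambda)$, so $F>2u$. Also $(2-\gamma)(2-r)-r=u(4-\gamma+3r)$ there. Thus $P_2>u(4-\gamma-3r)>0$, and $\Phi(\hat r)>0$.

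Let $\tilde r\in(\hat r,1)$ be the zero of $\Phi$. Then $z_2\le z_1$ for $\hat r<r\le\tilde r$, and $z_1<z_2$ for $\tilde r<r<1$. The latter also holds at $r=1$, where both $\delta_n$ are negative at $z=1$.

*Step 5: the thresholds.* Choose $z_1,z_2$ in the closure of $I$. In the original units, set $\tilde\rho=\rho_1\tilde r$ and
$$C_1^{\rm Roll}=\rho_1\Big(\theta_{\max}-\frac{\theta_{\max}-\psi_2}{z_1}\Big),\qquad C_2^{\rm Roll}=\rho_2\big(\theta_{\max}-z_2(\theta_{\max}-\psi_1)\big).$$
The first is needed only for $r>\hat r$, since $\delta_1>0$ otherwise. By (7) and (8), $\delta_n$ has the sign of $C_n^{\rm Roll}-c_n$. Theorem 1 and Step 4 now give the three cases. ∎

## Appendix D: The Counterexample

**Proof of Theorem 3.** Assumptions 1 and 2 hold by Proposition 1. Normalize $\rho_1V_{\mathtt R}=1$, take $\lambda<r<1$, and put $\gamma=r\lambda$ and $\eta=\lambda/r$, so that $\gamma\le\eta$.

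Near $\theta_{\max}$ the density is nonincreasing, so $m(\theta)\le\theta_{\max}-\theta$ there. We may therefore fix $\psi$ with $m(\psi)<\psi$. Put $K=m(\psi)S(\psi)$ and consider
$$\psi_1=\psi,\qquad \psi_2=\psi-(1-\eta)m(\psi).$$
On $[\psi_2,\psi]$ we have $x-\psi_2<m(x)$, so $g_2'>0$ there.

*MNO-1 prefers rollover.* Lemma 2 gives $W_1(\mathtt T,\mathtt R)=0$. Suppose also $W_1(\mathtt R,\mathtt R)=0$. Under $(\mathtt R,\mathtt R)$, (F2) then gives $s\le\psi$, and (F4) gives $t\ge\theta_{\max}$. Thus $S(t)=h(t)=0$, and the right derivative of MNO-2's profit is $q_2g_2'(s)>0$. This is impossible at an equilibrium, so $\delta_1>0$.

*MNO-2 prefers rollover.* Under $(\mathtt R,\mathtt R)$, the threshold $x_r$ of Section 6.1 leaves MNO-1 a zero share whatever it posts. It is feasible for $r$ near $1$. Hence
$$W_2(\mathtt R,\mathtt R)\ge r\,g_2(x_r)\longrightarrow(1-\lambda)K\qquad(r\to1).$$

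We claim that $W_2(\mathtt R,\mathtt T)\le\gamma(1-\gamma)K$. We may assume that this profit is positive, so $s<\sigma$. If $s\le\psi$, then (F1) bounds it by $\gamma g_2(\psi)=\gamma(1-\eta)K$, which suffices.

If $s>\psi$, then $W_1>0$ by (F2). Put $\tau=(t-s)/m(t)$. From (F4) and $\sigma-s=(1-\gamma)(t-s)$ we get
$$s-\psi=(1-\gamma)(1-\tau)m(t).$$
So $\tau<1$ and $s-\psi_2\le(1-\gamma)(2-\tau)m(\psi)$. Also
$$S(s)-S(t)=\int_s^t\frac{S}{m}\le\tau S(\psi).$$
Since $\tau(2-\tau)\le1$, the claim follows from (1).

As $\gamma(1-\gamma)K\to\lambda(1-\lambda)K<(1-\lambda)K$, we have $\delta_2>0$ for $r$ near $1$.

*The three points.* The point just considered satisfies the second inequality of (3) with equality. It satisfies the other two strictly, since $\psi_2<\psi_1$ and $x_r-m(x_r)\le\psi-m(\psi)<\psi_2$.

For $\xi<1$, the payoffs and strategy intervals vary continuously with the costs, so limits of equilibria are equilibria. By compactness and Lemma 1, equilibrium profits are continuous in the costs. Take $\psi'$ slightly above $\psi_2$. Then $(\psi,\psi')$ satisfies (3) strictly and still has $\delta_1,\delta_2>0$. Part 1 of Theorem 1 gives item 2.

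Part 3 of Theorem 1, applied on $[\psi-m(\psi),\psi]$, gives item 1. These two points also satisfy (3) strictly, because $\psi_1=\psi_2$, $r>\lambda$ and $x_r<\psi_1$. ∎

## Appendix E: Existence of Price Equilibria

**Proof of Proposition 1.** We use two published results.

- Prékopa [12]: if $f(x,\theta)$ is log-concave on $\mathbb R^2$, then $\int f(x,\theta)\,d\theta$ is log-concave in $x$.
- Debreu, Fan and Glicksberg, as stated in [13]: a game with finitely many players has a pure equilibrium if the strategy sets are nonempty, compact and convex in Euclidean space, and the payoffs are continuous and quasi-concave in the player's own strategy.

Let $h$ be log-concave. Prékopa's theorem makes $S$ log-concave, which is IFR. Fix the rival's threshold. The pairs $(\sigma_n,\theta)$ for which type $\theta$ chooses MNO-$n$ form a convex set, since linear inequalities define them. By Prékopa's theorem, the share of MNO-$n$ is log-concave in $\sigma_n$, and hence so is its profit. For $\xi<1$ the payoffs are continuous, so an equilibrium exists.

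For the second statement, first take $h=1/2$ on $[0,2/3)$ and $h=2$ on $[2/3,1]$. Let $q_H=2$, $q_L=1$ and $\psi_H=\psi_L=1/6$. A threshold just above $1/6$ is profitable for $H$. So an equilibrium would have
$$1/6<s<\sigma<t=2\sigma-s<1,\qquad W_H=(s+t-1/3)S(t).$$

The derivative of $W_H$ in $t$ is $(7/3-2t-s)/2>0$ for $t<2/3$. It is $2(4/3-2t-s)<0$ for $t>2/3$. Thus $t=2/3$. There the right derivative of $W_L$ in $s$ exceeds the left derivative by $\tfrac32(s-1/6)>0$, so $s$ is not optimal. Hence no equilibrium exists.

Finally, approximate this density in $L^1$ by continuous, positive, nondecreasing densities. These satisfy Assumption 1, and their payoffs converge uniformly. If all of them had equilibria, a subsequence would converge to an equilibrium of the game above. So one of them violates Assumption 2. ∎
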